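# Certifying Finite-Reference Score Estimates by the Running Maximum Weight: A Counterexample and an Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Duston and Bui-Thanh estimate Ornstein–Uhlenbeck (OU) scores from a weighted reference bank, using the variance-optimal Laplace–Fisher matrix gate. Their finite-bank guarantee assumes that the observed effective sample size controls the averaging error. We show that this hypothesis fails for a mixture of two centered Gaussians in high dimension. For about half of all queries, the effective sample size is proportional to the bank size and the estimated gate captures only an $O(d^{-2})$ fraction of the optimal risk reduction.

We then give a replacement that needs no condition on the target or the dimension. Continue noising the query, and let $W_t$ be the largest normalized weight seen along this trajectory. For an i.i.d. bank from the target and a query drawn from the OU marginal, every self-normalized average satisfies
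$$
\mathbb E\Big[\min\Big\{1,\frac{\text{squared error}}{\text{posterior variance}}\Big\};\ W_t<\varepsilon\Big]\le 80\,\varepsilon .
$$
This yields guarantees for the gated score, for the estimated gate, and for the continuous-time reverse sampler stopped when a weight reaches $\varepsilon$. An atomic example shows that the rate $\varepsilon$ is optimal, and that an effective sample size of $n$ along the whole trajectory certifies only the rate $n^{-1/2}$. For fixed $\varepsilon$ and bank size $N$, a geometric monitoring grid with relative spacing of order $1/\log N$ suffices, and this order is necessary.

## Notation

| Notation | Meaning |
|---|---|
| $p_0,\ p_t,\ s_t$ | target on $\mathbb R^d$, OU marginal, and its score $\nabla\log p_t$ |
| $\alpha_t,\ \gamma_t$ | $e^{-t}$ and $1-e^{-2t}$ |
| $(Y_r)_{r\ge0}$ | solution of $dY_r=-Y_r\,dr+\sqrt2\,d\beta_r$ started at $X_0\sim p_0$, with $\beta$ a Brownian motion |
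| $\rho_{y,t}$ | law of $X_0$ given $Y_t=y$ |
| $X_1,\dots,X_N$ | reference bank, i.i.d. from $p_0$ and independent of $(Y_r)$ |
| $w_i(y,t)$ | normalized weights proportional to $\exp\{-\lVert y-\alpha_tX_i\rVert^2/(2\gamma_t)\}$ |
| $N_{\rm eff}(y,t)$ | effective sample size $1/\sum_iw_i(y,t)^2$ |
| $H_0,\ H,\ \widehat H$ | $-\nabla^2\log p_0$, its mean under $\rho_{y,t}$, and $\sum_iw_iH_0(X_i)$ |

We write $\mathbb E[U;E]$ for $\mathbb E[U\mathbf 1_E]$. Matrix norms are operator norms unless marked $F$. The letters $c,C$ denote positive absolute constants, and $0/0=0$. Unless a query is explicitly fixed, probabilities include both the bank and the trajectory.

## 1. Introduction

### 1.1 Gated score estimation from a finite bank

The score $s_t(y)$ is a posterior mean of the Tweedie signal and also of the target-score signal. Duston and Bui-Thanh [1] blend the two with a matrix gate. They prove that the gate with least posterior variance is $\alpha_t^2(\alpha_t^2I+\gamma_tH)^{-1}$.

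In an implementation, both the score and $H$ are replaced by weighted bank averages. To pass from posterior variance to the error of these averages, [1, §8] assumes a matrix Bernstein inequality with the observed $N_{\rm eff}$ as its sample size. A concentration theory going beyond this hypothesis is left open in [1, §12]. We ask which observable property of the weights can support such a theory, and at what rate.

### 1.2 Why the weights at the query are insufficient

In high dimension, a query can be closer to the center of the distribution than to any bank sample from its own component. Samples near the center then share the weight almost evenly. The effective sample size is large, but the weighted bank describes the wrong component.

This situation cannot develop unnoticed. At infinite noise, every point has posterior-to-prior ratio one. As the noise decreases, these ratios evolve as continuous martingales. For the posterior to escape the bank, the ratio of the generating point must pass through a level of order $\varepsilon N$. With probability $1-O(\varepsilon)$, some bank point reaches that level first. Its weight may later fall again, so the quantity to record is the running maximum.

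### 1.3 Main contribution

Theorem 4.1 disproves the effective-sample-size hypothesis, and the gate-capture conclusion drawn from it, for a smooth two-component mixture. The theorem in [1] is conditional and remains correct as an implication.

Theorem 5.2 proves the inequality in the abstract for every target, i.i.d. bank and random query $Y_t\sim p_t$. Under the regularity assumptions of [1], it turns the conditional risk minimized there into a bound on the actual estimation error. Theorem 5.3 gives the corresponding guarantee for the estimated gate. Theorem 5.4 treats the stopped reverse sampler, and Proposition 5.5 reduces continuous monitoring to a finite grid.

Theorem 6.1 gives the lower bounds, using an atomic target and the Tweedie estimator. Over all targets, the rate cannot be improved, the running minimum of $N_{\rm eff}$ is quadratically too optimistic, and grids much coarser than $1/\log N$ fail.

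## 2. Related Work

Blends of the two score identities are studied in [1–4]. The usual finite-sample bounds for importance sampling involve population quantities, such as the second moment of the weights [5], the distribution of the log-weights [6], or coverage profiles [7]. These quantities cannot in general be read off the bank.

The closest work on observable diagnostics is by Chatterjee and Diaconis [6]. They propose the largest normalized weight, show by example that it can be small when the estimate is wrong, and justify it asymptotically for certain Gibbs measures. Huggins and Roy [8] use its reciprocal to control resampling in sequential Monte Carlo. We use the same statistic, but take its supremum along a random noising trajectory. We know of no earlier finite-sample certificate based on the weights that holds for every target.

Weight collapse for Gaussian kernels has been analyzed in high-dimensional limits through the random energy model [9, 10]. Our lower-bound example is that model near its critical point, which is studied in [11]. The mechanism of Theorem 4.1 is related to hubness in nearest-neighbor search [12].

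The martingale description of the posterior is Eldan's stochastic localization [13], in the observation form of [14]. A link between the decay of a partition-function martingale and the localization of its weights is known for directed polymers [15]. Our first-passage argument combines optional stopping with the exchangeability familiar from Good–Turing estimation and conformal prediction. The comparison of reverse diffusions by Girsanov's theorem is standard.

## 3. Setting: Gates, Risks and Weight Diagnostics

### 3.1 Gated estimators and their risk

For a matrix gate $G=G(y,t)$, define
$$
z_G(x;y,t)=(I-G)\frac{\alpha_tx-y}{\gamma_t}+G\,\frac{\nabla\log p_0(x)}{\alpha_t},
\qquad
\widehat s_G(y,t)=\sum_iw_i(y,t)\,z_G(X_i;y,t).
$$
The gate may be built from a separate, independent bank, on which we then condition. Its risk is $\mathcal R(G;y,t)=\mathbb E_{\rho_{y,t}}\|z_G-s_t(y)\|^2$. The Tweedie case $G=0$ makes sense for every probability measure $p_0$.

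Whenever a nonzero gate or $H_0$ appears, we impose the regularity of [1]: $p_0$ is positive and $C^2$, the relevant posterior moments are finite, and integration by parts has no boundary terms. Put $A=\alpha_t^2I+\gamma_tH$. By [1, §§3, 4, 6], the signal $z_G$ has posterior mean $s_t(y)$, the matrix $A$ is a positive multiple of the posterior Fisher information, and
$$
\mathcal R(G)=\mathcal R(0)-\frac2{\gamma_t}\operatorname{tr}G+\frac{\operatorname{tr}(GAG^\top)}{\alpha_t^2\gamma_t}. \tag{1}
$$
The minimizer is $G_\star=\alpha_t^2A^{-1}$. Its risk reduction is $\Delta\mathcal R_\star=\mathcal R(0)-\mathcal R(G_\star)=(\alpha_t^2/\gamma_t)\operatorname{tr}A^{-1}$. The estimated gate is $\widehat G=\alpha_t^2(\alpha_t^2I+\gamma_t\widehat H)^{-1}$.

### 3.2 The effective-sample-size hypothesis

Let $\Xi(x)=\gamma_tA^{-1/2}(H_0(x)-H)A^{-1/2}$, and set
$$
\epsilon_H=\Big\|\sum_iw_i\Xi(X_i)\Big\|,\qquad v_A^2=\|\mathbb E_{\rho_{y,t}}\Xi^2\|,\qquad R_A=\operatorname*{ess\,sup}\|\Xi\|.
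$$
The hypothesis of [1, §8] is that, with probability at least $1-\delta$,
$$
\epsilon_H\le C\Bigg(v_A\sqrt{\frac{\log(2d/\delta)}{N_{\rm eff}}}+R_A\frac{\log(2d/\delta)}{N_{\rm eff}}\Bigg). \tag{2}
$$

### 3.3 The running maximum

**Definition 3.1 (Running maximum weight).** For $t>0$, let
$$
W_t=\sup_{r\ge t}\ \max_{1\le i\le N}w_i(Y_r,r).
$$

Given a query $Y_t=y$, the continuation $(Y_r)_{r\ge t}$ is generated by adding OU noise. It requires no knowledge of $p_0$ or $X_0$.

## 4. A Gaussian-Mixture Failure Regime

**Theorem 4.1 (Large effective sample size with a wrong gate).** Let
$$
p_0=\tfrac12\mathcal N(0,I_d)+\tfrac12\mathcal N(0,d^{-2}I_d),\qquad t=\tfrac12\log2,\qquad d^5\le N\le e^{d/100}.
$$
As $d\to\infty$, the queries with $0.95d\le\|y\|^2\le1.5d$ have $p_t$-probability $\frac12-o(1)$. Uniformly over these queries, $v_A\le e^{-cd}$ and $R_A\le2d^4$. With probability $1-o(1)$ over the bank,
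$$
N_{\rm eff}\ge\frac1{\max_iw_i}\ge cN,\qquad \epsilon_H\ge\frac{d^2}4,\qquad \mathcal R(0)-\mathcal R(\widehat G)\le\frac5{d^2}\,\Delta\mathcal R_\star .
$$

Proof deferred to Appendix A.

For fixed $\delta$, the right side of (2) tends to zero in this example, while the left side diverges. Replacing $N_{\rm eff}$ by the reciprocal of the largest weight at the query does not help.

## 5. The Running-Maximum Certificate

### 5.1 First passage of the posterior ratios

We change the clock to $\theta=\alpha_r^2/\gamma_r$ and put $\xi_\theta=\alpha_rY_r/\gamma_r$. Times $r\in[t,\infty]$ correspond to $\theta\in[0,\Theta]$, where $\Theta=\alpha_t^2/\gamma_t$. Brownian time inversion gives
$$
\xi_\theta=\theta X_0+B_\theta ,
$$
where $B$ is a standard Brownian motion independent of $X_0$ and the bank.

Let $\mathcal F_\theta$ be the usual filtration generated by the bank and $\xi$. The posterior of $X_0$ has density
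$$
L_\theta(x)=\frac{\exp(\langle\xi_\theta,x\rangle-\theta\|x\|^2/2)}{\int\exp(\langle\xi_\theta,x'\rangle-\theta\|x'\|^2/2)\,p_0(dx')}
$$
with respect to $p_0$. The weights are $w_i=L_\theta(X_i)/\sum_jL_\theta(X_j)$.

Fix $\varepsilon>1/N$ and put $K=2\varepsilon N$. Hitting times are taken within $[0,\Theta]$, with $\inf\emptyset=\infty$. Define
$$
T(x)=\inf\{\theta:L_\theta(x)\ge K\},\qquad \sigma=\min_{1\le i\le N}T(X_i),\qquad \tau=\inf\{\theta:\max_iw_i\ge\varepsilon\},
$$
$$
F_\theta=\{x:T(x)\le\theta\},\qquad \mu_\theta=\int_{F_\theta}L_\theta\,dp_0,\qquad Z_\theta=\frac1N\sum_iL_{\theta\wedge T(X_i)}(X_i).
$$
Thus $\mu_\theta$ is the posterior mass of the points whose ratio has already reached $K$. The time $\tau$ is observable, whereas $\sigma$ is not.

**Lemma 5.1 (First passage).** For every probability measure $p_0$:

1. $\mathbb P(T(X_0)<\sigma)\le2\varepsilon$. Consequently, $\mathbb E[\mu_\kappa;\kappa<\sigma]\le2\varepsilon$ for every stopping time $\kappa$ with values in $[0,\Theta]\cup\{\infty\}$.
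2. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le48\varepsilon$ on which $\tau\wedge\Theta<\sigma$ and $\frac12<Z_\theta<\frac32$ for all $\theta<\sigma$.

Proof deferred to Appendix B.

### 5.2 Score error and Hessian averaging

**Theorem 5.2 (Certificate for every target).** Let $p_0$ be any probability measure on $\mathbb R^d$, and let $t,\varepsilon>0$. Let $f(x,y)$ be measurable with values in a separable Hilbert space. Suppose that $f(\cdot,Y_t)$ has mean $\bar f$ and finite variance $V=\mathbb E_{\rho_{Y_t,t}}\|f-\bar f\|^2$ under the posterior. Then $\widehat f=\sum_iw_i(Y_t,t)f(X_i,Y_t)$ satisfies
$$
\mathbb E\Big[\min\Big\{1,\frac{\|\widehat f-\bar f\|^2}{V}\Big\};\ W_t<\varepsilon\Big]\le80\varepsilon . \tag{3}
$$

Proof deferred to Appendix C.1.

Take $f=z_G$. Markov's inequality gives, for $80\varepsilon<\delta<1$,
$$
\mathbb P\Big(W_t<\varepsilon\ \text{ and }\ \|\widehat s_G(Y_t,t)-s_t(Y_t)\|^2>\frac{80\varepsilon}{\delta}\,\mathcal R(G;Y_t,t)\Big)\le\delta .
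$$
This is Chebyshev's bound for an average of order $1/\varepsilon$ independent posterior samples, although the bank contains no such samples. The certificate is eventually issued for every target: Appendix B also shows that $W_t\to0$ in probability as $N\to\infty$.

**Theorem 5.3 (Gate capture).** Assume the regularity of §3.1. Let $\varepsilon>0$, $\delta\in(0,1)$ and $\ell=\log(4d/\delta)$. With all quantities evaluated at $(Y_t,t)$,
$$
\mathbb P\Big(W_t<\varepsilon,\ \ \epsilon_H>4v_A\sqrt\varepsilon\,\big(\sqrt\ell+\delta^{-1/2}\big)+6R_A\varepsilon\ell\Big)\le\delta+48\varepsilon .
$$
Moreover, whenever $\epsilon_H<1$,
$$
\mathcal R(\widehat G)-\mathcal R(G_\star)\le\Big(\frac{\epsilon_H}{1-\epsilon_H}\Big)^2\Delta\mathcal R_\star . \tag{4}
$$

Proof deferred to Appendix C.2.

Let $0<\eta<1$. Outside an event of probability $\delta+48\varepsilon$, the estimated gate therefore captures a fraction $1-\eta$ of the optimal reduction whenever $W_t<\varepsilon$ and
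$$
\frac1\varepsilon\ge C\Big(\frac{v_A^2(\ell+1/\delta)}{\eta}+\frac{R_A\ell}{\sqrt\eta}\Big).
$$
No concentration hypothesis is used. The pole factor of [1], which contributes $d\|A^{-1}\|/\operatorname{tr}A^{-1}$ to the condition there, is also absent.

### 5.3 The stopped reverse sampler

A sampler generates its own queries, so they need not have law $p_t$. Nevertheless, its own weights certify it up to time $\tau$.

Let $\mathsf P$ be the joint law of the bank and the exact trajectory, read from $r=\infty$ down to $r=t$. The *gated sampler* agrees with the exact trajectory for $r\ge t_{\max}$. For $r\in[t,t_{\max}]$, it solves the reverse equation
$$
dY_r=\{-Y_r-2\widehat s_G(Y_r,r)\}\,dr+\sqrt2\,d\bar\beta_r .
$$
Call its joint law with the bank $\mathsf P_G$. The part above $t_{\max}$ can be simulated by noising the initial state, and it is included in the monitoring. Starting from $\mathcal N(0,I)$ instead of $p_{t_{\max}}$ adds at most their total variation distance to the first bound below.

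Let $\mathsf P_{\rm emp}$ be the law obtained when $X_0$ is a uniformly chosen bank point. This is the reverse diffusion driven at all times by the empirical Tweedie score. A superscript $\tau$ means that the path is stopped at $\tau\wedge\Theta$.

**Theorem 5.4 (Accuracy until the first large weight).**

1. Assume the regularity of §3.1. Let $G$ be measurable and locally bounded, and put $\mathcal I(G)=\int_t^{t_{\max}}\mathbb E\,\mathcal R(G;Y_r,r)\,dr$. Then
$$
\mathrm{TV}(\mathsf P^\tau,\mathsf P_G^\tau)\le C\,\{\varepsilon(1+\mathcal I(G))\}^{1/3}.
$$
2. For every probability measure $p_0$, $\ \mathrm{TV}(\mathsf P^\tau,\mathsf P_{\rm emp}^\tau)\le9\sqrt\varepsilon$.

Proof deferred to Appendix C.3. In part 1, an explosion of the sampler is counted as a failure.

### 5.4 Monitoring on a finite grid

Let $D=\max_i\|X_i-X_1\|$ and $\theta_{\min}=c_0/(D^2\log N)$, where $c_0$ is a small absolute constant. Let $W_t^\Delta$ be the largest weight seen at $\Theta$ and at those times $\theta_k=\Theta(1+\Delta)^{-k}$, $k\ge1$, that are at least $\theta_{\min}$.

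**Proposition 5.5 (A dimension-free grid spacing).** Let $p_0$ be arbitrary, $N\ge2$, $0<\varepsilon\le1/16$, and $0<\Delta\le c_0/(\log N\,\log(1/\varepsilon))$. Then
$$
\mathbb P(W_t^\Delta<\varepsilon,\ W_t\ge4\varepsilon)\le C\varepsilon .
$$
Hence Theorems 5.2 and 5.3 hold for $W_t^\Delta$, with different absolute constants.

Proof deferred to Appendix D.

At the largest allowed spacing, the weights are evaluated $O(\log N\,\log(1/\varepsilon)\,\log(2+\Theta D^2\log N))$ times.

## 6. Lower Bounds for the Rate and the Grid

**Theorem 6.1 (Sharpness).** Let $p_0$ be uniform on the standard basis of $\mathbb R^N$, and let the bank have size $N$. Let $\mathcal E$ be the event that the Tweedie estimate satisfies
$$
\|\widehat s_0(Y_t,t)-s_t(Y_t)\|^2\ge\mathcal R(0;Y_t,t).
$$

1. For every $p\in(0,\frac12]$ and all sufficiently large $N$, there is a $t$ such that
$$
\mathbb P\Big(\mathcal E\ \text{ and }\ \inf_{r\ge t}N_{\rm eff}(Y_r,r)\ge c/p^2\Big)\ge p/8 .
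$$
2. For all sufficiently large $N$, there is a $t$ such that, for every $\Delta\in(0,1]$,
$$
\mathbb P\Big(\mathcal E\ \text{ and }\ W_t^\Delta\le\frac C{\sqrt{\log N}}+\frac C{\Delta\log N}\Big)\ge\frac1{16}.
$$

Proof deferred to Appendix E.

Since $\max_iw_i\le N_{\rm eff}^{-1/2}$, the event in part 1 implies $W_t\le Cp$. The rate in (3) is therefore optimal. It is attained by a complete failure that has probability of order $\varepsilon$, so exponential confidence bounds at all levels are impossible.

Part 1 also determines the value of the effective sample size under continuous monitoring. On the event $\inf_{r\ge t}N_{\rm eff}\ge n$, the expected truncated loss in (3) is at most $80n^{-1/2}$, and it can be at least $cn^{-1/2}$. The rate $1/n$ suggested by (2) is false.

By part 2, if $\Delta\log N\to\infty$, all monitored weights can tend to zero while the estimate fails with constant probability. For fixed $\varepsilon$, the spacing in Proposition 5.5 therefore has the optimal order in $N$.

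## 7. Discussion

### 7.1 What the results establish

The finite-reference theory of [1] extends to all regular targets, without a concentration hypothesis, once $N_{\rm eff}$ is replaced by $1/W_t$ and the query is drawn from $p_t$. The price is polynomial rather than exponential confidence. Over all targets, that price is unavoidable.

### 7.2 Limitations

The bank must be i.i.d. from the target. The guarantee averages over the query, and it cannot hold for every fixed query. For example, a bank consisting of $N$ copies of one atom has $W_t=1/N$ even near an atom that it missed.

The certificate is only sufficient. On a Gaussian target, the optimal gate is exact whatever the weights are. The lower bounds in §6 concern an atomic target and the Tweedie estimator, so better rates may hold for restricted classes or other estimators. Theorem 5.4 concerns the continuous-time stochastic sampler and says nothing about probability-flow densities.

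### 7.3 Future directions

We do not know whether the exponent $1/3$ in Theorem 5.4 is optimal, or whether the factor $\log(1/\varepsilon)$ in the grid spacing is needed. An extension to Markov chain banks would require a substitute for exchangeability.

## Appendix A. Proof of Theorem 4.1

Put $q=\sqrt2\,y$. The weights are proportional to $a(x)=\exp(\langle q,x\rangle-\|x\|^2/2)$. Under the broad component $q\sim\mathcal N(0,2I)$, and under the narrow component $q\sim\mathcal N(0,(1+d^{-2})I)$. Hence the range $1.9d\le\|q\|^2\le3d$ has probability $\frac12-o(1)$. Fix $q$ in this range, and take $d$ large.

*Population quantities.* Let $\omega(x)$ be the responsibility of the narrow component. Then
$$
\frac{\omega}{1-\omega}=d^de^{-(d^2-1)\|x\|^2/2},\qquad
H_0-I=\omega(d^2-1)I-\omega(1-\omega)(d^2-1)^2xx^\top .
$$
Considering $\|x\|\le1$ and $\|x\|>1$ separately gives
$$
\|H_0-I\|\le\omega\,(d^2+d^4\|x\|^2)\le2d^4 .
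$$
The posterior odds of the narrow component are at most
$$
2^{d/2}\exp\Big\{-\|q\|^2\Big(\frac1{2(1+d^{-2})}-\frac14\Big)\Big\}\le e^{-d/10}.
$$
Within that component, the posterior mean of $\|x\|^2$ is at most one. Thus $\mathbb E_{\rho_{y,t}}\|H_0-I\|\le2d^4e^{-d/10}$. It follows that $H=I+o(1)$, $A=I+o(1)$ and $R_A\le2d^4$. Also $v_A^2\le R_A\,\mathbb E_{\rho_{y,t}}\|\Xi\|\le Cd^8e^{-d/10}$.

*Bank quantities.* With probability $1-o(1)$, at least $N/3$ samples are narrow, and all narrow samples satisfy $\|x\|^2\le2/d$. The second claim uses $\mathbb P(\chi_d^2>2d)\le e^{-0.15d}$. At such points, $e^{-3}\le a(x)\le e^3$ and $1-\omega\le(e/d)^d$. In particular $H_0=d^2I+o(1)$ there.

For a broad sample,
$$
\mathbb E\,a(X)^{1/6}=(7/6)^{-d/2}e^{\|q\|^2/84}\le e^{-d/25}.
$$
By subadditivity of $u\mapsto u^{1/6}$ and Markov's inequality,
$$
\mathbb P\Big(\sum_{\rm broad}a(X_i)>e^{-d/10}\Big)\le Ne^{-d/25+d/60}=o(1).
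$$
Consequently $\max_iw_i\le C/N$ and $\widehat H=d^2I+o(1)$, so $\epsilon_H=(\frac12+o(1))d^2$.

Finally, $\widehat G=(I+\widehat H)^{-1}$. By (1), its risk reduction is at most $4\operatorname{tr}\widehat G=(4+o(1))/d$, while $\Delta\mathcal R_\star=(1+o(1))d$. ∎

## Appendix B. Proof of Lemma 5.1

Let $\mathbb P_x$ denote the law conditional on $X_0=x$. By the Cameron–Martin formula, $L_\theta(x)$ is the density of $\mathbb P_x$ with respect to $\mathbb P$ on $\mathcal F_\theta$. It is therefore a martingale, and Bayes' formula holds at bounded stopping times.

The denominator of $L_\theta$ is continuous for $\theta>0$ by dominated convergence. It is a martingale under Wiener measure, so it tends to one as $\theta\downarrow0$, by reverse martingale convergence and Blumenthal's law. Thus, almost surely, all the paths $L_\cdot(x)$ are continuous and start at $1<K$. In particular, $L_{T(x)}(x)=K$ whenever $T(x)<\infty$.

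*Part 1.* Changing measure at the time $T(x)$ gives
$$
\mathbb P_x(T(x)<\sigma)=K\,\mathbb P(T(x)<\sigma).
$$
Let $X'\sim p_0$ be independent of everything else. Given $\xi$, the times $T(X'),T(X_1),\dots,T(X_N)$ are i.i.d., and at most one of them is strictly smallest. Integrating over $x$ therefore yields
$$
\mathbb P(T(X_0)<\sigma)=K\,\mathbb E\,p_0\{x:T(x)<\sigma\}=K\,\mathbb P(T(X')<\sigma)\le\frac K{N+1}\le2\varepsilon . \tag{5}
$$
Bayes' formula at $\kappa$ gives $\mathbb E[\mu_\kappa;\kappa<\sigma]=\mathbb P(T(X_0)\le\kappa<\sigma)\le2\varepsilon$.

*Part 2.* Define
$$
\bar Z_\theta=\int L_{\theta\wedge T(x)}(x)\,p_0(dx)=1-\mu_\theta+Kp_0(F_\theta). \tag{6}
$$
Both $Z$ and $\bar Z$ are bounded continuous martingales with mean one. Given $\xi$, the variable $Z_\Theta$ is an average of $N$ i.i.d. terms in $[0,K]$ with mean $\bar Z_\Theta$. Hence $\mathbb E(Z_\Theta-\bar Z_\Theta)^2\le K/N=2\varepsilon$. Doob's inequalities give
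$$
\mathbb P\big(\sup|Z-\bar Z|\ge\tfrac14\big)\le32\varepsilon,\qquad \mathbb E\sup|Z-\bar Z|\le2\sqrt{2\varepsilon}. \tag{7}
$$
By (6), $\mu$ is right-continuous. Applying part 1 to $\kappa=\inf\{\theta:\mu_\theta>u\}$ gives
$$
\mathbb P(\mu_\theta>u\text{ for some }\theta<\sigma)\le2\varepsilon/u . \tag{8}
$$

Let $\Omega$ be the event that all three of the following hold:

- $\sup|Z-\bar Z|<\frac14$;
- $\mu_\theta\le\frac14$ for all $\theta<\sigma$;
- $Kp_0\{x:T(x)<\sigma\}<\frac14$.

By (7), (8) and (5), $\mathbb P(\Omega^c)\le(32+8+8)\varepsilon$. On $\Omega$, equation (6) gives $\frac12<Z_\theta<\frac32$ for $\theta<\sigma$.

For $\theta\le\sigma$ we have $NZ_\theta=\sum_iL_\theta(X_i)$. If $\sigma<\infty$, continuity shows that the largest weight at time $\sigma$ is at least $K/(3N/2)>\varepsilon$, so $\tau<\sigma$. If $\sigma=\infty$, the claim $\tau\wedge\Theta<\sigma$ is immediate. ∎

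*Consistency of the certificate.* On $\Omega\cap\{\sigma=\infty\}$, every weight stays below $K/(N/2)=4\varepsilon$. A union bound and the same change of measure give
$$
\mathbb P(W_t\ge4\varepsilon)\le48\varepsilon+\frac1{2\varepsilon}\,\mathbb P\Big(\sup_{\theta\le\Theta}L_\theta(X_0)\ge2\varepsilon N\Big).
$$
Letting $N\to\infty$ and then $\varepsilon\downarrow0$ shows that $W_t\to0$ in probability.

## Appendix C. Proofs of the Error Bounds

If $\varepsilon\le1/N$, then $\tau=0$ and the probability bounds are trivial. We assume $\varepsilon>1/N$.

Fix a time $\theta$. Let $g$ be a function that may depend on $\xi$, with posterior mean zero and posterior variance $V$. Put
$$
Q_\theta=\frac1N\sum_iL_\theta(X_i)\mathbf 1\{X_i\notin F_\theta\}\,g(X_i),\qquad
\bar Q_\theta=\mathbb E[Q_\theta\mid\xi]=-\int_{F_\theta}g\,L_\theta\,dp_0 .
$$
Given $\xi$, the summands are i.i.d., and $L_\theta<K$ off $F_\theta$. Together with the Cauchy–Schwarz inequality, this gives
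$$
\mathbb E[\|Q_\theta-\bar Q_\theta\|^2\mid\xi]\le2\varepsilon V,\qquad \|\bar Q_\theta\|^2\le\mu_\theta V. \tag{9}
$$
On $\{\theta<\sigma\}$, no bank point lies in $F_\theta$, so
$$
\sum_iw_i\,g(X_i)=Q_\theta/Z_\theta . \tag{10}
$$

### C.1 Proof of Theorem 5.2

Take $\theta=\Theta$ and $g=f-\bar f$. On $\Omega\cap\{W_t<\varepsilon\}$, Lemma 5.1 gives $\sigma=\infty$ and $Z_\Theta>\frac12$. By (9) and (10), the left side of (3) is at most
$$
\mathbb P(\Omega^c)+8\,\mathbb E\frac{\|Q_\Theta-\bar Q_\Theta\|^2}V+8\,\mathbb E[\mu_\Theta;\sigma=\infty]\le48\varepsilon+16\varepsilon+16\varepsilon .
$$
∎

### C.2 Proof of Theorem 5.3

We use the matrix Bernstein inequality [16, Theorem 1.4] in the following form. Let $M_i$ be independent, centered, symmetric $d\times d$ matrices with $\|M_i\|\le b$ and $\|\sum_i\mathbb EM_i^2\|\le\nu$. Then
$$
\Big\|\sum_iM_i\Big\|\le\sqrt{2\nu\ell}+\tfrac23b\ell
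$$
with probability at least $1-2de^{-\ell}$.

Take $g=\Xi$ and $\theta=\Theta$, and condition on $\xi$. The centered summands of $Q_\Theta$ allow $b=4\varepsilon R_A$ and $\nu=2\varepsilon v_A^2$. Hence, except with probability $\delta/2$,
$$
\|Q_\Theta-\bar Q_\Theta\|\le2v_A\sqrt{\varepsilon\ell}+\tfrac83R_A\varepsilon\ell .
$$
For a unit vector $e$, we have $(e^\top\Xi e)^2\le e^\top\Xi^2e$. Cauchy–Schwarz then gives $\|\bar Q_\Theta\|\le v_A\sqrt{\mu_\Theta}$. Lemma 5.1 gives $\mathbb P(\mu_\Theta>4\varepsilon/\delta,\ \sigma=\infty)\le\delta/2$. On $\Omega\cap\{W_t<\varepsilon\}$, equation (10) gives $\epsilon_H\le2\|Q_\Theta\|$. This proves the first claim.

For the second claim, let $E=\sum_iw_i\Xi(X_i)$. Then
$$
\widehat G-G_\star=\alpha_t^2A^{-1/2}\{(I+E)^{-1}-I\}A^{-1/2}.
$$
Completing the square in (1) gives
$$
\mathcal R(\widehat G)-\mathcal R(G_\star)=\frac{\alpha_t^2}{\gamma_t}\big\|A^{-1/2}\{(I+E)^{-1}-I\}\big\|_F^2\le\frac{\alpha_t^2\operatorname{tr}A^{-1}}{\gamma_t}\Big(\frac{\epsilon_H}{1-\epsilon_H}\Big)^2 ,
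$$
which is (4). ∎

### C.3 Proof of Theorem 5.4

Write $\tau'=\tau\wedge\Theta$.

*Part 1.* Fix $u>0$. Let $\zeta$ be the minimum of $\sigma$, the first time that $Z_\theta\le\frac12$, and the first time that $\mu_\theta>u$. By Lemma 5.1 and (8),
$$
\mathsf P(\zeta\le\tau')\le48\varepsilon+2\varepsilon/u .
$$
Apply (9) and (10) with $g=z_G-s_r(Y_r)$, at the time $\theta$ corresponding to $r$. Since $\{\mu_\theta\le u\}$ depends only on $\xi$,
$$
\mathbb E[\|\widehat s_G-s_r\|^2;\theta<\zeta]\le4\,\mathbb E[\|Q_\theta\|^2;\mu_\theta\le u]\le4(u+2\varepsilon)\,\mathbb E\,\mathcal R(G;Y_r,r).
$$

The two reverse drifts differ by $2(\widehat s_G-s_r)$, and the diffusion coefficient is $\sqrt2$. By Girsanov's theorem, the relative entropy of $\mathsf P$ with respect to $\mathsf P_G$, up to time $\tau'\wedge\zeta$, is at most $4(u+2\varepsilon)\mathcal I(G)$. To justify this for locally bounded drifts, also stop on leaving a large ball during $[t,t_{\max}]$. The $\mathsf P$-probability of that exit vanishes as the radius grows.

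On $\{\tau'<\zeta\}$, stopping at $\tau'\wedge\zeta$ is the same as stopping at $\tau'$. Pinsker's inequality therefore gives
$$
\mathrm{TV}(\mathsf P^\tau,\mathsf P_G^\tau)\le48\varepsilon+\frac{2\varepsilon}u+\sqrt{2(u+2\varepsilon)\mathcal I(G)} .
$$
We may assume $\varepsilon(1+\mathcal I(G))\le1$. The choice $u=\varepsilon^{2/3}(1+\mathcal I(G))^{-1/3}$ proves the claim.

*Part 2.* On $\mathcal F_{\tau'}$, the density of $\mathsf P_{\rm emp}$ with respect to $\mathsf P$ is $N^{-1}\sum_iL_{\tau'}(X_i)$. On $\Omega$ this equals $Z_{\tau'}$, and (6) gives $1-\bar Z_{\tau'}\le\mu_{\tau'}$. Hence
$$
\mathrm{TV}(\mathsf P^\tau,\mathsf P_{\rm emp}^\tau)\le\mathbb P(\Omega^c)+\mathbb E\sup|Z-\bar Z|+\mathbb E[\mu_{\tau'};\tau'<\sigma]\le50\varepsilon+2\sqrt{2\varepsilon}.
$$
This is at most $9\sqrt\varepsilon$ whenever $9\sqrt\varepsilon\le1$. ∎

## Appendix D. Proof of Proposition 5.5

We may assume $\varepsilon>1/N$. Define $\tau$, $\sigma$, $T$ and $\Omega$ at the level $4\varepsilon$, so that $W_t\ge4\varepsilon$ means $\tau\le\Theta$. Put
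$$
u_i(\theta)=\frac{L_\theta(X_i)}{L_\theta(X_0)}=\exp\big(\langle B_\theta,X_i-X_0\rangle-\theta\|X_i-X_0\|^2/2\big),\qquad U=\sum_iu_i .
$$
Then $w_i=u_i/U$. We first discard three events of total probability $O(\varepsilon)$.

*(i) The event that $\tau\le\Theta$ and $U(\tau)<1$.* On $\Omega\cap\{T(X_0)\ge\sigma\}$, we have $\sum_iL_\tau(X_i)>N/2$ and $L_\tau(X_0)<8\varepsilon N\le N/2$. Lemma 5.1 therefore bounds the probability by $200\varepsilon$.

*(ii) The event that $u_i(\theta)>N^{-2}$ for some $i$ and some $\theta$ with $\theta\|X_i-X_0\|^2>24\log N$.* Given the points, $u_i^{1/2}$ is a supermartingale with mean $\exp(-\theta\|X_i-X_0\|^2/8)$. The maximal inequality bounds the probability by $N\cdot N^{-3}/N^{-1}=1/N$.

*(iii) The event that $\tau\le\theta_{\min}$.* If $D=0$, the weights are constant and $\tau=\infty$. By exchangeability, $\|X_0-X_1\|\le D$ with probability at least $1-1/N$. Also,
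$$
\log\frac{w_i}{w_1}=\langle B_\theta,X_i-X_1\rangle+\theta\langle X_0-X_1,X_i-X_1\rangle-\frac\theta2\|X_i-X_1\|^2 .
$$
For $\theta\le\theta_{\min}$ and small $c_0$, the last two terms together have absolute value at most $\frac14$. The Brownian term stays in $[-\frac14,\frac14]$ for all $i$, except with probability $2N^{1-1/(32c_0)}\le1/N$. All weights are then at most $e/N<4\varepsilon$.

Now condition on the points and on $B$ up to a time $\tau\in(\theta_{\min},\Theta]$. Let $\theta'$ be the first grid time at or after $\tau$, so that $\theta'-\tau\le\Delta\tau$. Call $i$ *near* if $\tau\|X_i-X_0\|^2\le24\log N$. For near $i$, the ratio $r_i=u_i(\theta')/u_i(\tau)$ is lognormal with mean one and log-variance at most
$$
v=24c_0/\log(1/\varepsilon).
$$
For $k\ge1$, we have $\mathbb Er_i^{-k}\le e^{k^2v}$. Jensen's inequality also gives
$$
\mathbb E\Big(\sum_{i\ {\rm near}}w_i(\tau)r_i\Big)^k\le e^{k^2v/2}.
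$$
Take $k=3\log(1/\varepsilon)$ and $c_0$ small. Markov's inequality shows that this sum exceeds $\frac32$ with probability at most $\varepsilon$. It also shows that a given near index has $r_i<\frac12$ with probability at most $\varepsilon$.

Let $i_\star$ have the largest weight at time $\tau$. Off events (i) and (ii), $u_{i_\star}(\tau)\ge4\varepsilon>N^{-2}$, so $i_\star$ is near. The indices that are not near contribute at most $1/N\le U(\tau)/2$ to $U(\theta')$. Outside a further event of probability $2\varepsilon$, we obtain
$$
U(\theta')\le2U(\tau),\qquad u_{i_\star}(\theta')\ge u_{i_\star}(\tau)/2 .
$$
Thus $w_{i_\star}(\theta')\ge\varepsilon$. ∎

## Appendix E. Proof of Theorem 6.1

Write $X_0=e_J$. Condition on $J$ and on a bank that omits $e_J$ and contains at least $N/2$ distinct atoms. For large $N$, such a configuration has probability at least $\frac13$. All probabilities below are conditional on it.

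Put $\lambda_j(\theta)=\exp(\langle\xi_\theta,e_j\rangle-\theta/2)$ and $\lambda_j^*=\sup_{\theta\le\Theta}\lambda_j(\theta)$. These processes are independent. For $j\ne J$, $\lambda_j$ is an exponential Brownian martingale, and $\log\lambda_J$ is a Brownian motion with drift $\frac12$. For $j\ne J$ and $x\ge1$, a change of measure gives
$$
\mathbb E[\lambda_j(\Theta);\lambda_j(\Theta)\le x]=\mathbb P(\lambda_J(\Theta)\le x),\qquad
\mathbb P(\lambda_j^*\ge x)=\frac{\mathbb P(\lambda_J^*\ge x)}x . \tag{11}
$$
Write $X_i=e_{j(i)}$ and $S_\theta=\sum_i\lambda_{j(i)}(\theta)$, so that $w_i=\lambda_{j(i)}/S$.

Choose $z\ge0$ with $\mathbb P(\mathcal N(0,1)\ge z)=p$, and choose $t$ so that
$$
\Theta=2\log N-z\sqrt{8\log N}.
$$
Then $(\log\lambda_J(\Theta)-\log N)/\sqrt{2\log N}$ converges in law to $\mathcal N(-z,1)$. By time reversal, $\log\lambda_J^*-\log\lambda_J(\Theta)$ is bounded in probability. Hence, whenever $\log(x/N)=o(\sqrt{\log N})$,
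$$
\mathbb P(\lambda_J(\Theta)\ge x)\to p,\qquad \mathbb P(\lambda_J^*\ge x)\to p . \tag{12}
$$

*The denominator.* Sum $\lambda_j(\Theta)\mathbf 1\{\lambda_j(\Theta)\le N/\log N\}$ over the distinct bank atoms. By (11) and (12), this sum has mean at least $(\frac14-o(1))N$ and variance at most $N^2/\log N$. Thus $S_\Theta\ge N/5$ with probability $1-o(1)$.

Since $S$ is a nonnegative martingale, optional stopping gives
$$
\mathbb P(\inf S<N/100,\ S_\Theta\ge N/5)\le\tfrac1{20}.
$$
Markov's inequality bounds the probability of $\sum_{j\ne J}\lambda_j(\Theta)>20N$ by $\frac1{20}$ as well. Therefore, with probability at least $0.9-o(1)$,
$$
\inf_{\theta\le\Theta}S_\theta\ge N/100,\qquad \sum_{j\ne J}\lambda_j(\Theta)\le20N . \tag{13}
$$

*The error.* Independently of all $\lambda_j$ with $j\ne J$, we have $\lambda_J(\Theta)\ge60N$ with probability at least $p/2$. Together with (13), this gives $e_J$ posterior mass at least $\frac34$. Its bank mass is zero.

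The weighted bank mean therefore has squared error at least $\frac9{16}$, while the total posterior variance is at most $1-\frac9{16}$. The Tweedie signal is $(\alpha_t/\gamma_t)x$ plus a constant, so $\mathcal E$ occurs.

*Part 1.* By (11) and (12), for large $N$ and $j\ne J$, we have $\mathbb P(\lambda_j^*\ge x)\le2p/x$ for all $x\ge N/\log N$. The bound $1/x$ holds for all $x>0$. Hence
$$
\mathbb P\big(\max_{j\ne J}\lambda_j^*\ge40pN\big)\le\tfrac1{20},\qquad
\mathbb E\min(\lambda_j^*,40pN)^2\le\frac{2N}{\log N}+160p^2N\le161p^2N .
$$
By Markov's inequality, $\sum_i(\lambda_{j(i)}^*)^2\le Cp^2N^2$ with probability at least $0.9$. With (13), this gives $\sum_iw_i^2\le Cp^2$ at all times. Removing the conditioning, the required events hold together with probability at least $\frac13\cdot\frac34\cdot\frac p2=p/8$.

*Part 2.* Take $p=\frac12$. For $u>0$, write $\theta=2ue^h$. The Gaussian tail bound gives, for $j\ne J$,
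$$
\mathbb P(\lambda_j(\theta)\ge e^u)\le\frac1{\sqrt{2u}}\exp\Big\{-\frac{(u+\theta/2)^2}{2\theta}\Big\}
=\frac{e^{-u-u\sinh^2(h/2)}}{\sqrt{2u}}\le\frac{e^{-u-uh^2/4}}{\sqrt{2u}} .
$$
Along the full grid $(\theta_k)_{k\ge0}$, the values of $h$ have spacing $\log(1+\Delta)$. Therefore
$$
\mathbb P\Big(\max_{j\ne J}\ \sup_k\lambda_j(\theta_k)\ge e^u\Big)\le\frac{Ne^{-u}}{\sqrt{2u}}\Big(1+\frac{\sqrt{4\pi/u}}{\log(1+\Delta)}\Big).
$$
Take $e^u=C_1N\{(\log N)^{-1/2}+(\Delta\log N)^{-1}\}$. For large $N$ we have $u\ge\frac12\log N$, so the right side is at most $\frac1{20}$ for a suitable absolute constant $C_1$. With (13), every grid weight is then at most $100e^u/N$. The required events hold together with probability at least $\frac13\cdot\frac34\cdot\frac14=\frac1{16}$. ∎
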